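# Approximating The Privacy Funnel: Sharp Thresholds For Private And Fair Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

The privacy funnel describes how much information a representation can keep about the data while revealing little about a sensitive attribute. It is a basic objective in private and fair representation learning. Computing it was recently shown to be NP-hard, but only at an accuracy that vanishes with the alphabet size, which leaves open what can be done at any fixed accuracy. Here, we answer this question with sharp constants. The least leakage at a given utility can be approximated in polynomial time to within any constant above $\mathbb E[\Pi\ln\Pi]\approx0.5734$ nats, where $\Pi$ is Poisson with mean one, and every smaller constant is NP-hard. When the encoder also sees the sensitive attribute, the threshold is $1/e$. Next, for both kinds of encoder, we determine the whole curve along which lost utility can be exchanged for excess leakage. As a consequence, the excess functional information of a channel has an approximation threshold of exactly one nat.

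## 1 Introduction

Representations that describe a record $X$ while hiding a sensitive attribute $S$ are used in fair prediction, invariant learning and data release [1, 2]. The *privacy funnel* [3] formalises this goal: among all representations $U$ with utility $I(U:X)\ge R$, find one with the least leakage $I(U:S)$. The encoder may be *blind*, seeing only $X$, or *aware*, seeing $S$ as well [4]. Neither problem is convex, even when the distribution of $(S,X)$ is given as a finite table.

Algorithms for the funnel include greedy and submodular clustering [3, 5], which do not guarantee a global optimum. At zero leakage, the blind problem is a linear program that can be exponentially large [6]. The aware problem at zero leakage amounts to computing the *excess functional information* of Li and El Gamal [7], and analytic bounds for it have been developed in [7, 8, 9, 10]. Coban, Shkel and Telatar [11] study the structure and complexity of the case in which this quantity vanishes.

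The closest work to ours is that of Bruno and Vaccaro [12], who prove that the privacy funnel is NP-hard to approximate within an additive error of order $|\mathcal X|^{-2}$. That result does not exclude an approximation scheme. Nor does it say whether any error independent of the alphabets is attainable. For the related problem of common information, they explicitly ask for hardness at a fixed error and for algorithms with guarantees [13]. We settle both questions for the funnel, with matching constants.

Suppose that an algorithm may give up $a$ nats of utility and add $b$ nats of leakage. For blind encoders, we show that the boundary between polynomial time and NP-hardness is
$$b=\mathbb E\ln(1+\Pi_{e^a})-a,$$
where $\Pi_\lambda$ is Poisson with mean $\lambda$. For aware encoders, it is $b=e^{a-1}-a$ for $0\le a\le1$. A single family of instances gives all the lower bounds.

Our proofs use several ideas from approximation algorithms. The blind algorithm rests on a form of the Poisson decoupling inequality of Makarychev and Sviridenko [14]. The aware algorithm is a weighted version of Kleinberg–Tardos rounding [15], which is related to the Poisson functional representation [7]. The reduction belongs to the line of Feige's set cover reduction [16], and uses the symmetry of 3-colourings as in [17]. Related sharp thresholds are known for concave coverage [18] and for minimum entropy set cover, where the threshold is one nat [19]. Those problems ask for a single cover. A representation is instead a mixture of arbitrarily weighted posteriors whose average is prescribed, and both our algorithms and our lower bounds have to handle this.

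Section 2 defines the problem, and Section 3 restates it in terms of random arrays. Section 4 gives the algorithms and Section 5 the matching hardness. Section 6 treats zero leakage, and Section 7 discusses scope. The proofs are collected in the Appendix.

## 2 Preliminaries

The input is a rational table $p(s,x)$ on $\mathcal S\times\mathcal X$ with positive marginals, and a rational $R\in[0,H(X)]$. We write $p_{\min}$ for the least positive entry of the table. Information is measured in nats.

A *representation* is a random variable $U$ jointly distributed with $(S,X)$. It is *blind* if $S - X - U$ is a Markov chain. The two funnels are
$$\mathrm{PF}_{\rm bl}(R)=\min_{U\text{ blind},\ I(U:X)\ge R}I(U:S),\qquad \mathrm{PF}_{\rm aw}(R)=\min_{I(U:X)\ge R}I(U:S).$$
Both are zero for $R\le0$. By the support lemma [20], both minima are attained by variables with finite range.

**Definition 1 (approximation of a funnel).** For constants $a,b\ge0$, an *$(a,b)$-approximation* of $\mathrm{PF}$ is a number $L$ with
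$$\mathrm{PF}(R-a)\le L\le\mathrm{PF}(R)+b.$$

Thus leakage $L$ is attainable at utility $R-a$. For $a=0$, the task is to find an interval of length $b$ that contains $\mathrm{PF}(R)$.

Let $\psi(t)=t\ln t$, with $\psi(0)=0$. This function is convex and superadditive on $[0,\infty)$. Define
$$F(\lambda)=\mathbb E\,\psi(\Pi_\lambda/\lambda)=\mathbb E\ln(1+\Pi_\lambda)-\ln\lambda .$$
Jensen's inequality gives $0<F(\lambda)\le\ln(1+1/\lambda)$. The two thresholds will be
$$b_{\rm bl}(a)=F(e^a),\qquad b_{\rm aw}(a)=\begin{cases}e^{a-1}-a,&0\le a\le1,\\0,&a>1.\end{cases}$$

We use the following identity. If $T,T'\ge0$ have the same mean and finite variances, then
$$\mathbb E\psi(T)-\mathbb E\psi(T')=\int_0^\infty\big(\mathbb Ee^{-rT}-\mathbb Ee^{-rT'}\big)\frac{dr}{r^2}.\tag{1}$$
It follows by Fubini's theorem from $\psi(t)=\int_0^\infty\big(e^{-rt}-1+t(1-e^{-r})\big)r^{-2}dr$.

Finally, let $\nu$ be a finite measure with finite support in $(0,\infty)$. The *compound Poisson* variable with jump measure $\nu$ is $\sum_t t\,\Pi_{\nu(t)}$, with independent counts. Its Laplace transform is $e^{-\Phi(r)}$, where $\Phi(r)=\int(1-e^{-rt})\,\nu(dt)$.

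## 3 Representations And Random Arrays

A representation is determined, for our purposes, by its random posterior on $\mathcal S\times\mathcal X$. The entries of a posterior sum to one, so they cannot be generated independently. We first show that this constraint can be dropped at no cost.

**Definition 2 (random array).** A *random array* is a family of nonnegative random variables $Y_{s,x}$ with finite variances and $\mathbb EY_{s,x}=p(x|s)$. It is *blind* if $Y_{s,x}=p(x|s)\,q_x$ for some random variables $q_x$. We set
$$T_s=\sum_xY_{s,x},\qquad Q_x=\sum_sp(s)Y_{s,x},$$
$$\mathcal A(Y)=H(X)+\sum_x\mathbb E\psi(Q_x),\qquad \mathcal B(Y)=\sum_sp(s)\,\mathbb E\psi(T_s).$$

For a blind array, $\mathcal A(Y)=\sum_xp(x)\,\mathbb E\psi(q_x)$. Every representation gives the array $Y_{s,x}=\mathbb P(s,x\mid U)/p(s)$, for which $\mathcal A=I(U:X)$ and $\mathcal B=I(U:S)$. This array is blind if $U$ is. The next lemma provides the converse.

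**Lemma 1 (relating arrays to the funnel).** *For every random array $Y$ and every $R\le H(X)$,*
$$\mathrm{PF}_{\rm aw}(R)\le\mathcal B(Y)+\max\{0,R-\mathcal A(Y)\}.$$
*If $Y$ is blind, the same bound holds for $\mathrm{PF}_{\rm bl}(R)$.*

The utility $\mathcal A$ depends only on the separate laws of the columns $Y_{\cdot,x}$. The way they are coupled affects only the leakage. Our algorithms optimise these laws and then combine the columns through independent Poisson processes.

## 4 Approximating The Funnel With Poisson Encoders

Fix a small rational $\eta>0$. Let $\mathcal T$ consist of the numbers $(\eta/|\mathcal X|)(1+\eta)^j$, $j=0,1,\dots$, up to the first one that is at least $1/p_{\min}$. Its size is polynomial in $1/\eta$ and the input length. We write $\lceil z\rceil$ for the least element of $\mathcal T$ that is at least $z$.

### 4.1 Blind Encoders

Put $\lambda=e^a$, and let $K(t|x)$ be a probability kernel from $\mathcal X$ to $\mathcal T$. The encoder draws a weight $t\sim K(\cdot|X)$ and hides the pair $(X,t)$ among dummies. For each pair $(x,t)$, it adds an independent Poisson number $n_{x,t}$ of dummies, with mean $\lambda K(t|x)/t$. It then publishes the total counts.

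Relative to the law of the dummies alone, the output given $X=x$ has likelihood ratio
$$q_x=\sum_t\frac t\lambda\,n_{x,t}.$$
These variables define a blind array $Y^K$. Superadditivity of $\psi$ gives
$$\mathcal A(Y^K)\ge A(K)-a,\qquad A(K):=\sum_{x,t}p(x)K(t|x)\ln t.\tag{2}$$
Each $T_s$ is compound Poisson with mean one, so (1) gives
$$B(K):=\mathcal B(Y^K)=\sum_sp(s)\int_0^\infty\big(e^{-\Phi_s(r)}-e^{-r}\big)\frac{dr}{r^2},\tag{3}$$
$$\Phi_s(r)=\sum_{x,t}K(t|x)\,\frac{1-e^{-r\,p(x|s)\,t/\lambda}}{t/\lambda}.$$
Both $A$ and $\Phi_s$ are linear in $K$, and hence $B$ is convex. Minimising $B$ subject to a lower bound on $A$ is therefore a convex program.

**Theorem 1.** *For every $a\ge0$ and $b>b_{\rm bl}(a)$, an $(a,b)$-approximation of $\mathrm{PF}_{\rm bl}$ can be computed in deterministic polynomial time.*

**Example 1 (flat posteriors).** Suppose that, given any value of $S$, the record $X$ is uniform on some set of $m$ symbols. If we use the single weight $t=m$, then $\mathcal A\ge\ln m-a$, and every $T_s$ has the law of $\Pi_\lambda/\lambda$. Hence $\mathcal B=F(\lambda)$. A colouring of $\mathcal X$ with $m$ colours that is injective on each of these sets would instead have utility $\ln m$ and no leakage. Section 5 shows that the existence of such a colouring can be hidden from efficient algorithms.

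### 4.2 Aware Encoders

For aware encoders we can assume that $X$ is a function of $(S,U)$, so that each row of the array has at most one nonzero entry. This leads to a linear program with variables $n_{x,c},\,n_{x,c,s,t}\in[0,1]$, where $c,t\in\mathcal T$. The first stands for the probability that $Q_x\approx c$. The second stands for the probability that, in addition, $Y_{s,x}\approx t$. The constraints are
$$\sum_tn_{x,c,s,t}\le n_{x,c},\qquad \sum_{c,t}t\,n_{x,c,s,t}=p(x|s),\qquad \sum_{x,c,t}n_{x,c,s,t}\le1.\tag{4}$$
Utility and leakage are represented by
$$A(n)=H(X)+\sum_{x,c}\Big[(1+\ln c)\sum_{s,t}p(s)\,t\,n_{x,c,s,t}-c\,n_{x,c}\Big],\qquad B(n)=\sum_{x,c,s,t}p(s)\,\psi(t)\,n_{x,c,s,t}.$$

To round a solution, we let columns arrive as a Poisson process. Each row goes to the first column that claims it, with a weight that depends on the arrival time.

**Lemma 2 (rounding by arrival times).** *If $n$ satisfies (4) and $0\le a\le1$, there is a random array with $\mathcal A(Y)\ge A(n)-a$ and $\mathcal B(Y)=B(n)+e^{a-1}-a$.*

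**Theorem 2.** *For every $a\ge0$ and $b>b_{\rm aw}(a)$, an $(a,b)$-approximation of $\mathrm{PF}_{\rm aw}$ can be computed in deterministic polynomial time.*

## 5 Hardness Below The Thresholds

We start from the repeated 3-colouring game. Take a graph with edge set $\mathcal E$ and a constant $\ell$. Draw $v\in\mathcal E^\ell$ uniformly, and form $w$ by choosing an independent uniform endpoint of each edge $v_i$.

A label $\sigma\in\Sigma_v$ gives, separately for each $i$, two distinct colours to the endpoints of $v_i$. There are $m=6^\ell$ such labels. A label of $w$ is an element of $\Gamma=\{1,2,3\}^\ell$. Restriction defines a map $\pi_{vw}:\Sigma_v\to\Gamma$ whose fibres all have size $2^\ell$. The *value* of the game is the largest probability, over all labellings, that the label of $v$ restricts to the label of $w$.

We need two published results.

- Petrank [21]: for some $\gamma_0>0$, it is NP-hard to distinguish 3-colourable graphs from graphs in which every 3-colouring leaves at least a $\gamma_0$ fraction of the edges monochromatic. In the second case, the game with $\ell=1$ has value at most $1-\gamma_0/2$.
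- Raz [22]: the $\ell$-fold repetition of a two-prover game with value at most $1-\gamma_0/2$ has value at most $\rho^\ell$, where $\rho<1$ depends only on $\gamma_0$ and the numbers of answers.

So for every $\delta>0$ there is an $\ell$ for which it is NP-hard to distinguish 3-colourable graphs from graphs whose game has value at most $\delta$.

We turn the game into a table as follows. Draw $w$. For every $\gamma\in\Gamma$, draw $v_\gamma$ independently from the law of $v$ given $w$. Set
$$S=\big(w,(v_\gamma)_{\gamma\in\Gamma}\big),\qquad D(S)=\{(v_\gamma,\sigma):\gamma\in\Gamma,\ \pi_{v_\gamma w}(\sigma)=\gamma\},$$
and let $X$ be uniform on $D(S)$.

The set $D(S)$ has exactly $m$ elements. With $M=|\mathcal E|^\ell$, each pair $(v,\sigma)$ lies in $D(S)$ with probability $1/M$. Hence $X$ is uniform on the set $\mathcal X$ of all $mM$ pairs. For fixed $\ell$, the table can be written down in polynomial time.

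**Lemma 3 (colourable graphs).** *If the graph is 3-colourable, some function $U$ of $X$ has $I(U:S)=0$ and $I(U:X)=\ln m$.*

When the value is small, the likelihood ratio of $S$ under a blind representation is, given $w$, close to a compound Poisson variable. The encoder still chooses the jump sizes. The next lemma shows that unequal jumps do not help it.

**Lemma 4 (equal jumps are extremal).** *Let $\lambda>0$ and $\theta=\mathbb E[\xi/(\Pi_\lambda+\xi)]\in(0,1)$, where $\xi$ is an independent uniform variable on $[0,1]$. Every compound Poisson variable $T$ with jump measure $\nu$ and mean $\mu$ satisfies*
$$\mathbb E\psi(T)\ge\mu F(\lambda)+\theta\Big(\int\psi\,d\nu+\mu\ln\lambda\Big)+(1-\theta)\psi(\mu).$$

**Lemma 5 (games of small value).** *Suppose that the game has value at most $\delta$.*

*(i) For $\lambda,\theta$ as in Lemma 4, every blind representation satisfies*
$$I(U:S)\ge F(\lambda)+\theta\big(I(U:X)-\ln m+\ln\lambda\big)-e^{3/(1-\theta)}\delta^{1/3}.$$

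*(ii) For $0<\beta<1$, every representation satisfies*
$$I(U:S)\ge(1-\beta)\big(I(U:X)-\ln m\big)-\ln\big(\beta^\beta+\varepsilon_\beta(\delta)\big),$$
*where $\varepsilon_\beta(\delta)$ depends only on $\beta$ and $\delta$, and tends to zero with $\delta$.*

**Theorem 3.** *Let $a\ge0$. Computing an $(a,b)$-approximation of $\mathrm{PF}_{\rm bl}$ is NP-hard for $0\le b<b_{\rm bl}(a)$. The same holds for $\mathrm{PF}_{\rm aw}$ when $0\le b<b_{\rm aw}(a)$. In both cases, it is already NP-hard to distinguish $\mathrm{PF}(R)=0$ from $\mathrm{PF}(R-a)>b$.*

## 6 Zero Leakage And Functional Representations

Some applications require exact independence. For example, $U\perp S$ guarantees demographic parity for every predictor built on $U$. Let $G_{\rm bl}$ and $G_{\rm aw}$ be the largest utilities of blind and of arbitrary representations with $I(U:S)=0$.

The second quantity has an equivalent form. A *functional representation* writes $X=N(S)$, where $N$ is a random response function independent of $S$ [7, 23]. For every such model,
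$$H(X)=I(N:X)+I(S:X\mid N).\tag{5}$$
Sani, Mastakouri and Janzing [24] use this decomposition and interpret its last term as the counterfactual influence of $S$ on $X$. Let $C^*$ be the least value of that term over all functional representations. The excess functional information of [7] is $\Psi=C^*-I(S:X)$.

**Theorem 4.** *Let $0<\epsilon<1$.*

*(i) We have $C^*=H(X)-G_{\rm aw}$ and $\Psi=H(X|S)-G_{\rm aw}$. For each of $G_{\rm aw}$, $C^*$ and $\Psi$, an interval of length $1+\epsilon$ containing it can be computed in polynomial time.*

*(ii) It is NP-hard to distinguish $\Psi=0$ from $\Psi>1-\epsilon$.*

*(iii) It is NP-hard to approximate $G_{\rm bl}$ within any additive constant.*

Thus, under exact independence, access to the sensitive attribute reduces the unavoidable additive error from unbounded to one nat.

## 7 Discussion

**Connection to channel simulation.** The quantity $C^*$ governs the cost of simulating a channel once with shared randomness. The bounds in [7, 9, 10] compare it with explicit information measures, and Theorem 4(i) is in the same spirit. The new point is (ii): unless P = NP, no efficiently computable lower bound on $C^*$ is always tight to within a constant below one nat.

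**Explicit tables.** Our running times are polynomial in the size of the table, so the algorithms do not address high-dimensional data given by samples. The hardness shows that the obstacle persists when the distribution is known exactly. The encoders that witness Theorems 1 and 2 are specified by Poisson rates, and we do not list their output alphabets.

**Future work.** We have not decided the boundary cases $b=b_{\rm bl}(a)$ and $b=b_{\rm aw}(a)$. Our results also do not cover the information bottleneck. There the two objectives are reversed, and Lemma 1 has no direct analogue.

**Conclusion.** We determined the additive approximability of the privacy funnel for blind and aware encoders. In both cases, a convex program followed by Poisson sampling gives the best constants that polynomial time allows, unless P = NP.

# Appendix

## A Proof Of Lemma 1

Let $Y$ be defined on $(\Omega,\mathbb P)$. Give $(S,X,U)$ the law $p(s)Y_{s,x}(\omega)\,\mathbb P(d\omega)$. Its marginal on $(S,X)$ is $p$. If $Y$ is blind, the law of $U$ given $(s,x)$ is $q_x\,d\mathbb P$, so $U$ is blind.

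The marginal density of $U$ is $Z=\sum_xQ_x=\sum_sp(s)T_s$. Expanding the two mutual informations gives
$$I(U:X)=\mathcal A-\mathbb E\psi(Z),\qquad I(U:S)=\mathcal B-\mathbb E\psi(Z).$$
Since $\mathbb EZ=1$, we have $\mathbb E\psi(Z)\ge0$. This proves the claim if $I(U:X)\ge R$.

Otherwise, toss an independent coin. Let $U'$ report the coin together with either $U$ or $X$, and choose the bias so that $I(U':X)=R$. This preserves blindness. Utility minus leakage equals $H(X|S)$ for the representation $X$. For $U$, it equals $\mathcal A-\mathcal B\le I(U:X\mid S)\le H(X|S)$. So it is at least $\mathcal A-\mathcal B$ for the mixture, and $I(U':S)\le\mathcal B+R-\mathcal A$. ∎

## B Proof For Theorem 1

### B.1 A good kernel exists

Let $(q_x^*)$ define the array of an optimal blind representation. Put $\bar q_x=(1-\eta)q_x^*+\eta\in[\eta,1/p_{\min}]$ and $\bar T_s=\sum_xp(x|s)\bar q_x$. Convexity and superadditivity of $\psi$ give, respectively,
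$$\sum_sp(s)\,\mathbb E\psi(\bar T_s)\le\mathrm{PF}_{\rm bl}(R),\qquad \sum_xp(x)\,\mathbb E\psi(\bar q_x)\ge R-\eta_1,$$
where $\eta_1=\eta\ln|\mathcal X|-\psi(\eta)-\psi(1-\eta)$.

Define $K(t|x)=\mathbb E\big[\bar q_x\mathbf 1\{\lceil\bar q_x\rceil=t\}\big]$. This is a probability kernel, and $A(K)\ge R-\eta_1$.

Let $\lambda'=\lambda/(1+\eta)$, so that $\lceil\bar q_x\rceil/\lambda\le\bar q_x/\lambda'$. For $c\ge0$, the function $z\mapsto(1-e^{-cz})/z$ is nonincreasing, and $z\mapsto1-e^{-z}$ is subadditive. Therefore
$$\Phi_s(r)\ge\lambda'\sum_x\mathbb E\big(1-e^{-r\,p(x|s)\bar q_x/\lambda'}\big)\ge\lambda'\,\mathbb E\big(1-e^{-r\bar T_s/\lambda'}\big).$$
Take $\Pi_{\lambda'}$ independent of $\bar T_s$. Jensen's inequality gives
$$e^{-\Phi_s(r)}\le\mathbb E\exp\big(-\lambda'(1-e^{-r\bar T_s/\lambda'})\big)=\mathbb E\exp\big(-r\,\bar T_s\,\Pi_{\lambda'}/\lambda'\big).$$
By (1), the row sum $T_s$ of $Y^K$ satisfies
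$$\mathbb E\psi(T_s)\le\mathbb E\psi(\bar T_s\,\Pi_{\lambda'}/\lambda')=\mathbb E\psi(\bar T_s)+F(\lambda').$$
Since $\mathbb E\ln(1+\Pi_\lambda)$ increases with $\lambda$, we have $F(\lambda')\le F(\lambda)+\eta$. Hence $B(K)\le\mathrm{PF}_{\rm bl}(R)+F(\lambda)+\eta$.

Let $B^*$ be the minimum of $B(K)$ subject to $A(K)\ge R-\eta_1$. By (2) and Lemma 1,
$$\mathrm{PF}_{\rm bl}(R-a)\le B^*+\eta_1\le\mathrm{PF}_{\rm bl}(R)+F(\lambda)+\eta+\eta_1.\tag{6}$$

### B.2 Solving the program

For $p(x|s)>0$, write $j=p(x|s)t/\lambda$ for the jump of $T_s$ associated with $(x,t)$. Let $\xi$ be an independent uniform variable on $[0,1]$. We use the Poisson identities
$$\mathbb E[\Pi_\mu f(\Pi_\mu)]=\mu\,\mathbb Ef(\Pi_\mu+1),\qquad \tfrac{d}{d\mu}\mathbb Ef(\Pi_\mu)=\mathbb E[f(\Pi_\mu+1)-f(\Pi_\mu)].$$
Applied to $B=\sum_sp(s)\,\mathbb E\psi(T_s)$, they give
$$B(K)=\sum_{s,x,t}p(s,x)K(t|x)\,\mathbb E\ln(T_s+j),\qquad \frac{\partial B}{\partial K(t|x)}=\sum_sp(s,x)\big(1+\mathbb E\ln(T_s+\xi j)\big).$$
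Each expected logarithm lies in $[\ln j-1,\ln(1+j)]$. So $B$ has a Lipschitz constant that is polynomial in the input length and $1/\eta$.

For $\zeta=1$ or $\zeta=\xi$, Frullani's formula gives
$$\mathbb E\ln(T_s+\zeta j)=\int_0^\infty\big(e^{-r}-e^{-\Phi_s(r)}\,\mathbb Ee^{-r\zeta j}\big)\frac{dr}r.$$
The bracket is a difference of two explicit monotone functions with values in $[0,1]$. Its absolute value is at most $r(2+j)$, and also at most $e^{-r}+1/(rj)$. A Riemann sum in $\ln r$ with polynomially many terms therefore reaches any inverse polynomial accuracy.

The feasible set is a polytope in a unit cube of polynomial dimension. We round the coefficients of $A$ to rationals and relax its constraint by $\eta$, which costs $O(\eta)$ in (6). The projected subgradient method then finds the minimum to within $\eta$ in polynomial time. We output the computed value plus the error terms. An inverse polynomial $\eta$ makes the total error smaller than $b-F(\lambda)$. ∎

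## C Proof Of Lemma 2

Put $\beta=e^{a-1}\le1$, $h(\tau)=\beta^{-1}e^{-\tau/\beta}$ and $g(\tau)=e^\tau h(\tau)$ for $\tau\ge0$. Then $g$ is bounded, and
$$\int h=1,\qquad\int\tau h=\beta,\qquad\int h\ln h=-a.$$

Let points of type $(x,c)$ arrive as independent Poisson processes with rates $n_{x,c}$. Each point carries a vector $y$ with independent coordinates. The coordinate $y_s$ equals $t$ with probability $n_{x,c,s,t}/n_{x,c}$, and is zero with the remaining probability. The point *claims* $s$ if $y_s>0$. By (4), claims on $s$ arrive at rate at most one. Add independent blank claims to make this rate exactly one.

If the first claim on $s$ comes at time $\tau$ from a point of type $(x,c)$ with vector $y$, set $Y_{s,x}=y_s\,g(\tau)$. All other entries of row $s$ are zero. If the first claim is blank, the whole row is zero.

The time of the first claim is standard exponential and is independent of its type and weight. Since $\mathbb Eg(\tau)=1$, the equality in (4) gives $\mathbb EY_{s,x}=p(x|s)$. It also gives
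$$\mathcal B(Y)=B(n)+\mathbb E\psi(g(\tau))=B(n)+\int h\,(\ln h+\tau)=B(n)+\beta-a.$$

For the utility, let $\ell_c(z)=z(1+\ln c)-c\le\psi(z)$ be the tangent to $\psi$ at $c$. A point $(x,c,y,\tau)$ contributes
$$C=g(\tau)\sum_sp(s)\,y_s\,\mathbf 1\{s\text{ is unclaimed before }\tau\}$$
to $Q_x$. By superadditivity,
$$\sum_x\psi(Q_x)\ge\sum_{\rm points}\psi(C)\ge\sum_{\rm points}\ell_{c\,h(\tau)}(C).$$
By the Mecke formula [25], the expectation of the last sum is obtained by inserting one point into the process and integrating against the intensity. For the inserted point, each indicator has expectation $e^{-\tau}$. The expectation is therefore
$$\sum_{x,c}\int_0^\infty h(\tau)\Big[\big(1+\ln c+\ln h(\tau)\big)\sum_{s,t}p(s)\,t\,n_{x,c,s,t}-c\,n_{x,c}\Big]d\tau.$$
Since $\sum_{x,c,s,t}p(s)\,t\,n_{x,c,s,t}=1$, this equals $A(n)-H(X)-a$. ∎

## D Proof For Theorem 2

It suffices to treat $a\le1$. Take an optimal representation $U$ with finite range.

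**Refinement.** Given $U=u$, draw a function $N:\mathcal S\to\mathcal X$ independently of $S$, with $N(s)\sim\mathbb P(X\mid s,u)$, and set $X=N(S)$. This preserves the law of $(S,X,U)$. The representation $(U,N)$ has the same leakage and at least the same utility. So we may assume that each row of the array has at most one nonzero entry.

**A feasible solution.** Round each $T_s\in[0,1/p_{\min}]$ at random to one of its two neighbours in $\mathcal T\cup\{0\}$, preserving the mean, and call the result $\tilde T_s$. Given $U$, this increases the expectation of $\psi$ by at most $\eta T_s$ if $T_s\ge\min\mathcal T$. Otherwise the increase is $T_s\ln(\min\mathcal T/T_s)\le\eta$. Define
$$n_{x,c}=\mathbb P(\lceil Q_x\rceil=c),\qquad n_{x,c,s,t}=\mathbb P\big(\lceil Q_x\rceil=c,\ Y_{s,x}>0,\ \tilde T_s=t\big).$$
These numbers satisfy (4), and $B(n)\le\mathrm{PF}_{\rm aw}(R)+2\eta$.

For $c=\lceil z\rceil$, we have
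$$\psi(z)-\ell_c(z)=z\ln(z/c)+c-z\le c-z\le\eta z+\eta/|\mathcal X|.$$
As $\sum_xQ_x=1$, it follows that
$$A(n)=H(X)+\sum_x\mathbb E\,\ell_{\lceil Q_x\rceil}(Q_x)\ge R-2\eta.$$

**The algorithm.** Let $B^*$ be the minimum of $B(n)$ subject to (4) and $A(n)\ge R-2\eta$. Lemmas 1 and 2 give
$$\mathrm{PF}_{\rm aw}(R-a)\le B^*+b_{\rm aw}(a)+2\eta\le\mathrm{PF}_{\rm aw}(R)+b_{\rm aw}(a)+4\eta.$$
The program has polynomial size and bounded variables, and the constraints (4) are rational. Rounding the coefficients of $A$ and $B$, and relaxing the utility constraint by $\eta$, costs a further $O(\eta)$. We take $\eta$ small compared with $b-b_{\rm aw}(a)$. ∎

## E Proof Of Lemma 3

Fix a proper colouring $\chi$. Let $g=(g_1,\dots,g_\ell)$ be a tuple of permutations of the three colours. Using $g_i\circ\chi$ in coordinate $i$ gives labels $\sigma_g(v)$ and $\gamma_g(w)$ with $\pi_{vw}(\sigma_g(v))=\gamma_g(w)$.

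For each $v$, the map $g\mapsto\sigma_g(v)$ is a bijection onto $\Sigma_v$. Let $U(v,\sigma)$ be the unique $g$ with $\sigma_g(v)=\sigma$.

For every $s$ and $g$, the pair $(v_\gamma,\sigma_g(v_\gamma))$ with $\gamma=\gamma_g(w)$ lies in $D(s)$. So $U$ maps the $m$ elements of $D(s)$ onto its $m$ possible values. Hence $U$ is uniform given $S$, and $I(U:X)=H(U)=\ln m$. ∎

## F Proof Of Lemma 4

First let $\mu=1$. Let $J$ have the law $t\,\nu(dt)$, with $J,\xi,\Pi_\lambda$ independent. The Laplace exponents of $T$ and of $T_0=\Pi_\lambda/\lambda$ are
$$\Phi(r)=r\,\mathbb Ee^{-r\xi J},\qquad\Phi_0(r)=r\,\mathbb Ee^{-r\xi/\lambda}.$$
Convexity gives $e^{-\Phi}-e^{-\Phi_0}\ge e^{-\Phi_0}(\Phi_0-\Phi)$. By (1) and Frullani's formula,
$$\mathbb E\psi(T)-F(\lambda)\ge\mathbb E\int_0^\infty\big(e^{-r(T_0+\xi/\lambda)}-e^{-r(T_0+\xi J)}\big)\frac{dr}r=\mathbb E\ln\frac{\Pi_\lambda+\xi\lambda J}{\Pi_\lambda+\xi}.$$
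The last fraction is an average of $1$ and $\lambda J$, with weight $\xi/(\Pi_\lambda+\xi)$ on the latter. By concavity of the logarithm, the right-hand side is at least
$$\theta\,\mathbb E\ln(\lambda J)=\theta\Big(\int\psi\,d\nu+\ln\lambda\Big).$$

For general $\mu>0$, apply this to $T/\mu$, using
$$\mathbb E\psi(T)=\mu\,\mathbb E\psi(T/\mu)+\psi(\mu),\qquad\mu\int\psi(t/\mu)\,\nu(dt)=\int\psi\,d\nu-\psi(\mu).$$
For $\mu=0$, both sides of the claim vanish. ∎

## G Proof Of Lemma 5

By the support lemma, we may assume that $U$ has finite range. Both parts use the following estimate.

### G.1 A Poisson approximation

Fix $f:\mathcal X\to[0,\infty)$, and write
$$\sum_{x\in D(S)}f(x)=\sum_{\gamma\in\Gamma}W_\gamma,\qquad W_\gamma=\sum_{\sigma:\,\pi_{v_\gamma w}(\sigma)=\gamma}f(v_\gamma,\sigma).$$
Given $w$, the $W_\gamma$ are independent. Put $f(v)=\sum_\sigma f(v,\sigma)$ and
$$\mu_w=\sum_\gamma\mathbb E[W_\gamma\mid w]=\mathbb E[f(v)\mid w].$$

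Label each $v$ at random, choosing $\sigma$ with probability $f(v,\sigma)/f(v)$, and arbitrarily if $f(v)=0$. Let $\rho_{vw}(\gamma)$ be the probability that this label restricts to $\gamma$, and set
$$\alpha_w=\max_\gamma\mathbb E[\rho_{vw}(\gamma)\mid w]\in[0,1].$$
Giving each $w$ a maximising label shows that $\mathbb E\alpha_w\le\delta$.

Let $k$ be a function with $0\le k(z)\le\min\{1,rz\}$, and put $\varphi_\gamma=\mathbb E[k(W_\gamma)\mid w]$. Then $\sum_\gamma\varphi_\gamma\le r\mu_w$. Also, $k(z)\le\sqrt{rz}$ and $W_\gamma=f(v_\gamma)\rho_{v_\gamma w}(\gamma)$, so Cauchy–Schwarz gives $\varphi_\gamma\le\sqrt{r\mu_w\alpha_w}$.

For $\varphi\in[0,1]$ we have $0\le e^{-\varphi}-(1-\varphi)\le\varphi^2$. Replacing the factors one at a time gives
$$e^{-\sum_\gamma\varphi_\gamma}-\prod_\gamma(1-\varphi_\gamma)\le\min\big\{1,(r\mu_w)^{3/2}\alpha_w^{1/2}\big\}.\tag{7}$$

Now fix a value $u$ of $U$, and put $f_u(x)=M\,\mathbb P(x\mid u)$. Let $d_X$ and $d_S$ be the relative entropies of the posteriors of $X$ and $S$ given $u$ with respect to their priors. Their averages over $u$ are $I(U:X)$ and $I(U:S)$, so it suffices to prove both inequalities for $d_X$ and $d_S$. Since $X$ is uniform on $mM$ symbols,
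$$d_X-\ln m=\frac1M\sum_x\psi(f_u(x))=\mathbb E[\ln f_u(X)\mid U=u].\tag{8}$$
Below, expectations are under the prior unless they are conditioned on $U=u$.

### G.2 Blind representations

Take $f=f_u$, so that $\mathbb E\mu_w=1$. Since $U$ is blind,
$$\frac{\mathbb P(s\mid u)}{p(s)}=\sum_xp(x|s)\frac{\mathbb P(x\mid u)}{p(x)}=\sum_{x\in D(s)}f_u(x).$$
Hence $d_S=\mathbb E\psi(T)$ for $T=\sum_\gamma W_\gamma$.

Let $\nu_w$ be the sum over $\gamma$ of the laws of $W_\gamma$ given $w$, restricted to $(0,\infty)$. Let $T^w$ be compound Poisson with this jump measure. Its mean is $\mu_w$.

For $k(z)=1-e^{-rz}$, the left-hand side of (7) is $\mathbb Ee^{-rT^w}-\mathbb E[e^{-rT}\mid w]$. So (1) gives
$$\mathbb E\psi(T^w)-\mathbb E[\psi(T)\mid w]\le\int_0^\infty\min\big\{1,(r\mu_w)^{3/2}\alpha_w^{1/2}\big\}\frac{dr}{r^2}=3\mu_w\alpha_w^{1/3}.$$
By superadditivity and (8), $\mathbb E\int\psi\,d\nu_w\ge d_X-\ln m$. We apply Lemma 4 to $T^w$ and average over $w$ to obtain
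$$d_S\ge F(\lambda)+\theta(d_X-\ln m+\ln\lambda)+\mathbb E\big[(1-\theta)\psi(\mu_w)-3\mu_w\alpha_w^{1/3}\big].$$

It remains to bound the last term, in which $\mu_w$ may be very large. Use the tangent inequality $\psi(\mu)\ge\mu(1+z)-e^z$ with $z=3\alpha_w^{1/3}/(1-\theta)$. The term is then at least
$$(1-\theta)\,\mathbb E[\mu_w-e^z]=-(1-\theta)\,\mathbb E[e^z-1]\ge-e^{3/(1-\theta)}\,\mathbb E\alpha_w^{1/3}\ge-e^{3/(1-\theta)}\delta^{1/3}.$$
This proves (i).

### G.3 Arbitrary representations

Let $\mathcal C\subseteq\mathcal X$ have $cM$ elements. Apply (7) with $f=\mathbf 1_{\mathcal C}$, $r=1$ and $k(z)=\min\{1,z\}$. Since $\min\{1,y\}\le\sqrt y$,
$$\mathbb P\big(D(S)\cap\mathcal C=\emptyset\mid w\big)\ge e^{-\mu_w}-\mu_w^{3/4}\alpha_w^{1/4}.$$
Here $\mathbb E\mu_w=c$. We average over $w$ using the inequalities of Jensen and Hölder. Together with the union bound, this gives
$$\mathbb P\big(D(S)\cap\mathcal C\ne\emptyset\big)\le1-e^{-c}+\min\{1,\ c,\ c^{3/4}\delta^{1/4}\}.\tag{9}$$

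Put $\kappa=1-\beta$ and $f^*(s)=\max_{x\in D(s)}f_u(x)$. We have $X\in D(S)$ almost surely. So (8) and the Gibbs variational inequality give
$$\kappa(d_X-\ln m)\le\mathbb E[\ln f^*(S)^\kappa\mid U=u]\le d_S+\ln\mathbb Ef^*(S)^\kappa.\tag{10}$$

Let $c(z)=|\{x:f_u(x)>z\}|/M$. Then $\int_0^\infty c(z)\,dz=1$ and $c(z)\le1/z$. Applying (9) to these level sets gives
$$\mathbb Ef^*(S)^\kappa\le\int_0^\infty\kappa z^{\kappa-1}\big(1-e^{-c(z)}\big)dz+\varepsilon_\beta(\delta),$$
$$\varepsilon_\beta(\delta):=\int_0^\infty\kappa z^{\kappa-1}\min\{1,\ z^{-1},\ z^{-3/4}\delta^{1/4}\}\,dz.$$
Since $0<\kappa<1$, dominated convergence shows that $\varepsilon_\beta(\delta)\to0$ as $\delta\to0$.

Let $h$ be the step function that equals the $i$-th largest value of $f_u$ on $[(i-1)/M,i/M)$, and is zero beyond the last such interval. Then $\int h=1$, and $h(\tau)>z$ exactly when $\tau<c(z)$. By Fubini's theorem and Hölder's inequality,
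$$\int_0^\infty\kappa z^{\kappa-1}\big(1-e^{-c(z)}\big)dz=\int_0^\infty e^{-\tau}h(\tau)^\kappa\,d\tau\le\Big(\int_0^\infty e^{-\tau/\beta}d\tau\Big)^{\beta}=\beta^\beta.$$
Substituting into (10) proves (ii). ∎

## H Proof For Theorem 3

Choose a rational $R\in[\ln m-\eta,\ln m]$. If the graph is 3-colourable, both funnels vanish at $R$ by Lemma 3. Suppose instead that the game has value at most $\delta$.

Lemma 5(i) with $\lambda=e^a$ gives
$$\mathrm{PF}_{\rm bl}(R-a)\ge b_{\rm bl}(a)-\eta-e^{3/(1-\theta)}\delta^{1/3}.$$

For the aware funnel, there is nothing to prove unless $a<1$. Lemma 5(ii) with $\beta=e^{a-1}$ gives
$$\mathrm{PF}_{\rm aw}(R-a)\ge-(1-\beta)a-\eta-\ln\big(\beta^\beta+\varepsilon_\beta(\delta)\big).$$
As $\eta,\delta\to0$, the right-hand side tends to $-(1-\beta)a-\beta(a-1)=b_{\rm aw}(a)$.

In either case, suitable constants $\eta,\delta$ make the lower bound exceed $b$ by a positive constant. An $(a,b)$-approximation then distinguishes the two kinds of graph. ∎

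## I Proof For Theorem 4

**(i)** Every functional representation $N$ has zero leakage. Conversely, suppose that $U\perp S$. The refinement in Appendix D gives $(U,N)\perp S$ and $X=N(S)$, so
$$I(N:X)=I(U,N:X)\ge I(U:X).$$
Hence $G_{\rm aw}=\max_NI(N:X)$, and both identities follow from (5).

For the algorithm, use (4) with $c\in\mathcal T$ but with the single weight $t=1$, and let $A^*$ be the maximum of $A(n)$. A representation with zero leakage has $T_s=1$ for every $s$. So the construction in Appendix D, without rounding $T_s$, gives $A^*\ge G_{\rm aw}-2\eta$.

Conversely, apply the construction in Appendix C with $a=1$. Then $g\equiv1$ and there are no blank claims, so every $T_s$ equals one. The representation in Appendix A then has $Z=1$, zero leakage, and utility at least $A^*-1$. Thus $G_{\rm aw}\in[A^*-1,A^*+2\eta]$, and it suffices to take $\eta$ small and to compute $A^*$ and the entropies to within $\eta$.

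**(ii)** The instances of Section 5 have $H(X|S)=\ln m$. A colourable graph therefore gives $\Psi=0$. With $a=1-\epsilon$, a game of sufficiently small value gives $\mathrm{PF}_{\rm aw}(\ln m-a)>0$, as in Appendix H. Then $G_{\rm aw}<\ln m-a$, so $\Psi>1-\epsilon$.

**(iii)** We have $b_{\rm bl}(a)>0$ for every $a$. So, for every constant $a$, the same argument shows that it is NP-hard to distinguish $G_{\rm bl}\ge\ln m$ from $G_{\rm bl}<\ln m-a$. ∎
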